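# A Short Proof of the Generic Fréchet Differentiability of Regular Locally Lipschitzian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gieraltowska-Kedzierska and Van Vleck proved that a regular, locally Lipschitzian real function on an open subset of a separable Asplund space is Fréchet differentiable on a dense $G_\delta$. We give an elementary, self-contained proof. The exceptional set is the union of the boundaries of countably many explicit closed sets, and differentiability outside it follows from the argument of Rolle's theorem. A short supplement removes the assumption of separability.

## 1. Introduction and Preliminaries

In 1968 Asplund [1] began the study of the Banach spaces on which continuous convex functions are generically Fréchet differentiable. Preiss [12] showed that locally Lipschitzian real functions on these spaces are Fréchet differentiable on a dense set, but that set may be of the first category, even on the line. For functions that are regular in the sense of Clarke, Gieraltowska-Kedzierska and Van Vleck [7, Theorem 3.3] recovered the generic conclusion. Our purpose is to give a simpler proof of their theorem.

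**Theorem 3.2.** *If $U$ is an open subset of a real separable Asplund space and $f:U\to\mathbb R$ is locally Lipschitzian and regular, then $f$ is Fréchet differentiable at each point of a dense $G_\delta$ subset of $U$.*

The proof in [7] has four stages.

1. Clarke's generalized gradient $\partial f$ is a convex-valued weak\* usco (an upper semicontinuous multifunction with nonempty compact values).
2. It is minimal among such maps. This uses Gâteaux differentiability outside a Haar-null set, Thibault's formula for $\partial f$, and a criterion of Drewnowski and Labuda.
3. By a theorem of Christensen and Kenderov [4], it is therefore generically single-valued and norm upper semicontinuous.
4. The mean value theorem for generalized gradients turns this into differentiability of $f$.

Borwein [3] developed the approach through minimality in general; see also Moors [9]. There are other approaches, which also cover nonseparable spaces. De Barra, Fitzpatrick, and Giles [2] obtained generic differentiability results by combining Preiss's theorem with a technique of Kenderov. Fabian, Loewen, and Wang [6] showed that, for results of this kind, a lemma of Fabian and Preiss can replace Preiss's theorem. Zajíček [15] deduced the regular case from a theorem on functions that are essentially smooth on many lines.

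The proof below uses no theory of multifunctions, no weak\* compactness, no measure theory, and no earlier differentiability theorem for Lipschitzian functions. It rests on two observations. A *lower* bound on the directional derivatives of a regular function defines a closed set. On a ball inside that set, the bound passes to the increments $f(b)-f(a)$, and it becomes *two-sided* when $a$ and $b$ are interchanged. It then suffices to discard the boundaries of countably many such sets.

The ingredients are classical, and we claim only the shortcut obtained by combining them. Sorting points by a countable dense set of functionals is a device used by Preiss and Zajíček [13] for convex functions. Zajíček [16, Theorem 4.1] uses it to pass from Fréchet to strict differentiability. Discarding boundaries is the usual way to prove that a semicontinuous function is generically continuous. Our closed sets are those on which $\partial f$ meets a given closed ball. Such sets are familiar in the theory of uscos, and Lemma 2.1 takes the place of minimality.

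We now fix the terminology. Throughout, $X$ is a real Banach space with dual $X^*$, the set $U\subset X$ is open, and $f:U\to\mathbb R$ is locally Lipschitzian. The function $f$ is *Fréchet differentiable* at $x$ if $f(x+h)-f(x)-\langle\xi,h\rangle=o(\|h\|)$ for some $\xi\in X^*$. The space $X$ is *Asplund* if each continuous convex function on an open convex subset of $X$ is Fréchet differentiable on a dense $G_\delta$ subset of its domain. Put
$$
f'(x;v)=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}t,\qquad
f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t .
$$
We call $f$ *regular* if $f'(x;v)$ exists and equals $f^\circ(x;v)$ for all $x\in U$ and $v\in X$.

We need two immediate consequences of the definition of $f^\circ$; cf. [5, Section 2.1].

**(a)** *For each $v$, the function $f^\circ(\cdot\,;v)$ is upper semicontinuous.* Indeed, if $f^\circ(x;v)<c$, then the quotients are at most some $c'<c$ for all small $t$ and all $y$ in an open neighborhood of $x$. Hence $f^\circ(\cdot\,;v)\le c'$ on that neighborhood.

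**(b)** *For each $x$, the function $f^\circ(x;\cdot)$ is sublinear and majorizes some $\xi\in X^*$.* Positive homogeneity is clear, and subadditivity follows by splitting the increment from $y$ to $y+tu+tv$ at $y+tu$. Also $|f^\circ(x;v)|\le K\|v\|$, where $K$ is a Lipschitz constant for $f$ near $x$. The Hahn–Banach theorem now supplies $\xi$.

Section 2 contains the only lemma. In Section 3 we prove Theorem 3.2 and then, as a supplement, remove separability. Section 4 shows where the hypotheses enter.

## 2. A One-Sided Bound Is Two-Sided

For $\eta\in X^*$ and $\varepsilon>0$, let
$$
F(\eta,\varepsilon)=\{x\in U\mid f^\circ(x;v)\ge\langle\eta,v\rangle-\varepsilon\|v\|\ \text{ for all }v\in X\}.
$$
By (a), this set is closed in $U$.

**Lemma 2.1.** *Let $f$ be locally Lipschitzian and regular, and let $B$ be an open ball contained in $F(\eta,\varepsilon)$. Then*
$$
|f(b)-f(a)-\langle\eta,b-a\rangle|\le\varepsilon\|b-a\|\qquad(a,b\in B).
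$$

*Proof.* For any segment $[a,b]\subset U$, the continuous function
$$t\mapsto f(a+t(b-a))-t\,(f(b)-f(a))$$
has equal values at $0$ and $1$. It therefore attains its maximum over $[0,1]$ at some $t<1$, where its right derivative is nonpositive. By regularity, this says that
$$
f(b)-f(a)\ge f^\circ(z;b-a)\quad\text{for some }z\in[a,b]. \tag{1}
$$
If $a,b\in B$, then $z\in F(\eta,\varepsilon)$, and so
$$f(b)-f(a)-\langle\eta,b-a\rangle\ge-\varepsilon\|b-a\|.$$
Interchanging $a$ and $b$ gives the upper bound. ∎

## 3. Fréchet Differentiability on a Dense $G_\delta$

The Asplund property enters Theorem 3.2 only through the following textbook fact; see Namioka and Phelps [10] and Phelps [11, Chapter 2]. We recall the standard proof for completeness.

**Proposition 3.1.** *A separable Asplund space $X$ has a separable dual.*

*Proof.* Otherwise, for some $r>0$, the unit ball of $X^*$ contains an uncountable set $A$ whose points are at mutual distances greater than $r$. Since $X$ is separable, the weak\* topology of $A$ has a countable base. After deleting from $A$ those basic open sets that are countable, we may assume that $A$ has no weak\* isolated point.

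The function $p(x)=\sup_{\xi\in A}\langle\xi,x\rangle$ is continuous and convex. Given $x\in X$ and $t>0$, the set $\{\xi\in A\mid\langle\xi,x\rangle>p(x)-rt/4\}$ is nonempty and weak\* open in $A$, so it contains distinct points $\xi,\eta$. Choose $h$ with $\|h\|=t$ and $\langle\xi-\eta,h\rangle>rt$. Then
$$
p(x+h)+p(x-h)-2p(x)\ge\langle\xi,x+h\rangle+\langle\eta,x-h\rangle-2p(x)>r\|h\|/2 .
$$
Thus $p$ is nowhere Fréchet differentiable, a contradiction. ∎

**Theorem 3.2.** *If $U$ is an open subset of a real separable Asplund space $X$ and $f:U\to\mathbb R$ is locally Lipschitzian and regular, then $f$ is Fréchet differentiable at each point of a dense $G_\delta$ subset of $U$.*

*Proof.* Let $D$ be a countable dense subset of $X^*$, and put
$$
G=U\setminus\bigcup_{\eta\in D,\ k\ge1}\bigl(F(\eta,1/k)\setminus\operatorname{int}F(\eta,1/k)\bigr).
$$
Each of the countably many sets removed is closed in $U$ and has empty interior. By Baire's theorem, $G$ is a dense $G_\delta$ subset of $U$.

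Let $x\in G$. By (b), choose $\xi\in X^*$ with $\xi\le f^\circ(x;\cdot)$. Given an integer $k\ge1$, choose $\eta\in D$ with $\|\xi-\eta\|\le1/k$. Then $x\in F(\eta,1/k)$. Since $x\in G$, some open ball $B$ about $x$ lies in $F(\eta,1/k)$. Lemma 2.1 gives
$$
|f(b)-f(a)-\langle\xi,b-a\rangle|\le\frac2k\|b-a\|\qquad(a,b\in B). \tag{2}
$$
Take $a=x$. As $k$ is arbitrary, $\xi$ is the Fréchet derivative of $f$ at $x$. ∎

*Remark.* Both $a$ and $b$ are free in (2), so $f$ is even strictly Fréchet differentiable at each point of $G$.

The next proposition is not needed for Theorem 3.2. It shows that the same lemma also gives the known nonseparable version, directly from the definition of an Asplund space. Its proof is the slicing argument of Namioka and Phelps [10] and Kenderov [8], rewritten in terms of directional derivatives.

**Proposition 3.3.** *A regular, locally Lipschitzian real function $f$ on an open subset $U$ of any real Asplund space $X$ is Fréchet differentiable at each point of a dense $G_\delta$ subset of $U$.*

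*Proof.* Fix $\varepsilon>0$. We first show that the open set $G_\varepsilon=\bigcup_{\eta\in X^*}\operatorname{int}F(\eta,\varepsilon)$ is dense in $U$. Let $V\subset U$ be any open ball on which $f$ is Lipschitzian. The function
$$p(v)=\sup_{x\in V}f^\circ(x;v)$$
is sublinear and continuous, so it has a Fréchet derivative $\eta$ at some $w\in X$. Choose $\delta>0$ such that
$$
p(w-h)\le p(w)-\langle\eta,h\rangle+\varepsilon\delta/2\qquad(\|h\|=\delta),
$$
and put $c=p(w)-\varepsilon\delta/2$.

Since $c<p(w)$, there are $t>0$ and points $b$ and $a=b+tw$ of $V$ with $f(a)-f(b)>ct$. By (1), the set $W=\{x\in V\mid f^\circ(x;-w)<-c\}$ is nonempty, and by (a) it is open. For $x\in W$ and $\|h\|=\delta$, sublinearity gives
$$
\begin{aligned}
0&\le f^\circ(x;h)+f^\circ(x;w-h)+f^\circ(x;-w)\\
&\le f^\circ(x;h)+p(w-h)-c\\
&\le f^\circ(x;h)-\langle\eta,h\rangle+\varepsilon\|h\|.
\end{aligned}
$$
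By homogeneity, $W\subset F(\eta,\varepsilon)$. Hence $G_\varepsilon$ meets $V$.

By Baire's theorem, $\bigcap_{k\ge1}G_{1/k}$ is a dense $G_\delta$ subset of $U$. Let $x$ belong to it. For each $k$, Lemma 2.1 provides $\eta_k\in X^*$ such that $f-\eta_k$ has Lipschitz constant at most $1/k$ near $x$. Subtracting, we get $\|\eta_j-\eta_k\|\le1/j+1/k$. So $(\eta_k)$ converges to some $\xi\in X^*$, and $\|\xi-\eta_k\|\le1/k$. For each $k$, inequality (2) therefore holds on a ball about $x$, and $\xi$ is the Fréchet derivative of $f$ at $x$. ∎

## 4. Examples

Two familiar functions show which step of the proof depends on each hypothesis.

**Example 4.1.** Let $f$ be the norm of the separable, non-Asplund space $\ell^1$. It is convex, hence regular [5, Proposition 2.3.6]. For $x\in\ell^1$, $t>0$, and the unit vectors $e_n$,
$$f(x+te_n)+f(x-te_n)-2f(x)\to2t\qquad(n\to\infty).$$
Thus $f$ is nowhere Fréchet differentiable. Moreover, for $\varepsilon<1$, Lemma 2.1 shows that every $F(\eta,\varepsilon)$ has empty interior. These sets still cover $\ell^1$ as $\eta$ ranges over the dual, but no countable subfamily does.

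**Example 4.2** (cf. Rockafellar [14]). Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every nonempty open interval in positive measure. Put $f(x)=\int_0^x(2\chi_E(s)-1)\,ds$. The function $f$ has Lipschitz constant $1$, and its derivative takes each of the values $\pm1$ on a dense set. Hence $f^\circ(x;v)=|v|$ and $F(0,\varepsilon)=\mathbb R$. Yet, for $\eta=0$ and $\varepsilon<1$, the conclusion of Lemma 2.1 fails on every open interval. So the lemma requires regularity. Theorem 3.2 itself also fails without it; see [7, Example 4.3].
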